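\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{High-probability complexity of nonconvex stochastic optimization\\ with Lipschitz Hessian and misaligned gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of a relative bias in nonconvex stochastic optimization. The objective has Lipschitz gradient and Hessian. The conditional mean of each oracle answer is chosen adversarially within distance $\kappa\|\nabla f\|$ of the gradient, for a fixed and known $0<\kappa<1$, and the noise has sub-Gaussian norm. We show that the dimension-free number of sequential oracle rounds that randomized methods need to reach $\|\nabla f\|\le\eps$ with high probability is, up to logarithms,
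\[
\eps^{-\frac32-\frac{\pi}{4(\pi-\arcsin\kappa)}}.
\]
Thus every fixed bias destroys the accelerated exponent $7/4$, yet the exponent $2$ of gradient descent can always be beaten. The total number of samples behaves differently. For $\kappa<1/2$ and a fixed positive noise level, a second method uses $\eps^{-7/2}$ samples up to logarithms, as with unbiased gradients, and we prove a matching lower bound. Neither method uses function values. Both take a random step that decreases, in expectation, every quadratic model consistent with the observed answers.
\end{abstract}

\section{Introduction}

Many stochastic methods move along a direction whose conditional mean is not the gradient. Momentum, preconditioning, compression and inexact forward solves all have this effect. A standard way to describe it is the alignment, or relative-error, condition
\begin{equation}\label{eq:align}
\|A_t-\nabla f(x_t)\|\le\kappa\|\nabla f(x_t)\|,
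\end{equation}
where $A_t$ is the conditional mean of the direction~\cite{polyak}. Zhu and Huang~\cite{zhu} base their high-probability analysis of Adam on \eqref{eq:align}. For preconditioners with spectrum in $[m,M]$ and $\kappa\le m/(4M)$, they reach $\|\nabla f\|\le\eps$ with $O(\eps^{-4})$ samples, and they ask for sharper alignment constants. We address the underlying question: how much does a given $\kappa$ cost the best possible method?

If only the gradient is Lipschitz, it costs a constant factor. For every $\kappa<1$, gradient descent takes $O(\eps^{-2})$ steps without noise and $O(\eps^{-4})$ samples under bounded variance~\cite{ajalloeian}. Both orders are optimal already for $\kappa=0$~\cite{carmon20,arjevani}. Momentum becomes provably useful when the Hessian is also Lipschitz. Exact gradients then give the complexity $\eps^{-7/4}$~\cite{carmon17,li}, for which Zhou~\cite{zhou} recently proved a matching lower bound. Unbiased stochastic gradients give $\eps^{-7/2}$~\cite{fang,cutkosky}. To our knowledge, it was not known whether any part of either improvement survives a fixed $\kappa>0$. Lower bounds for nonconvex problems with an absolute bias are studied in~\cite{shyam}.

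The convex literature suggests that acceleration is fragile. For $L$-smooth, $\mu$-strongly convex objectives, the analyses in~\cite{gannot,kornilov,vasin25} retain the accelerated rate only when $\kappa$ is at most of order $\sqrt{\mu/L}$. The guarantee of~\cite{vasin25} falls back to that of gradient descent for constant $\kappa$. In the work closest to ours, Vasin and Gasnikov~\cite{vasin26} use potential theory to show that a fixed relative error rules out the classical accelerated rate on convex quadratics. Table~\ref{tab:rates} places our results among the nonconvex ones.

\begin{table}[htbp]
\caption{Dependence on $\eps$ of the cost of reaching $\|\nabla f\|\le\eps$, without logarithms. Each cited result has its own noise assumptions. Here $p=2-\frac2\pi\arcsin\kappa$, and a star marks a bound that is matched in Theorem~\ref{thm:lower}.}
\label{tab:rates}
\centering\small
\begin{tabular}{@{}lllll@{}}
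\toprule
Reference & Bias & Lipschitz Hessian & Rounds & Noisy samples\\
\midrule
Accelerated methods~\cite{carmon17,li} & $\kappa=0$ & yes & $\eps^{-7/4}$ & --\\
Stochastic methods~\cite{fang,cutkosky} & $\kappa=0$ & yes & -- & $\eps^{-7/2}$\\
Biased SGD~\cite{ajalloeian}, with batches & $\kappa<1$ & no & $\eps^{-2}$ & $\eps^{-4}$\\
Adam~\cite{zhu} & $\kappa\le m/(4M)$ & no & -- & $\eps^{-4}$\\
Theorem~\ref{thm:rounds} & $0<\kappa<1$ & yes & $\eps^{-3/2-1/(2p)}$ $(*)$ & $\eps^{-7/2-1/(2p)}$\\
Theorem~\ref{thm:samples} & $0<\kappa<1/2$ & yes & $\eps^{-5/2}$ & $\eps^{-7/2}$ $(*)$\\
\bottomrule
\end{tabular}
\end{table}

For objectives with Lipschitz gradient and Hessian, and for sub-Gaussian noise, we prove the following.
\begin{enumerate}
\item A reduction from the nonconvex problem to nearly convex quadratics. It needs neither function values nor a search for negative curvature. Such a search can take exponentially many calls under \eqref{eq:align} (Remark~\ref{rem:saddle}).
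\item For every fixed $0<\kappa<1$, a high-probability bound of $\widetilde O(\eps^{-3/2-1/(2p)})$ rounds. The exponent increases from $7/4$ to $2$ with $\kappa$ and equals $9/5$ at $\kappa=1/2$.
\item For $0<\kappa<1/2$, which contains the range in~\cite{zhu}, a high-probability bound of $\widetilde O(\eps^{-7/2})$ samples, attained by a different method.
\item Lower bounds for all randomized methods in high dimension. They match the round bound, and for a fixed positive noise level the sample bound, up to logarithms.
\end{enumerate}
We treat \eqref{eq:align} as a property of a black-box oracle and count only oracle calls. Our theorems concern the best methods in this model, not Adam itself.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:descent} gives the reduction. Sections~\ref{sec:rounds} and~\ref{sec:samples} bound the rounds and the samples. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

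\section{Setting and assumptions}\label{sec:setup}

A method starts at $x_0\in\mathbb R^d$. A call at $x_t$ returns
\[
g_t=A_t+\xi_t .
\]
The point $x_t$ and the vector $A_t$ are measurable with respect to the history $\mathcal F_t$, and $g_t$ is $\mathcal F_{t+1}$-measurable. The method may draw random numbers that are independent of the history. A \emph{round} is a group of calls whose points are fixed before any of their answers is seen.

\begin{assumption}[Smoothness and initial gap]\label{ass:smooth}
The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, its Hessian is $L_2$-Lipschitz in operator norm, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Predictive alignment]\label{ass:align}
Inequality \eqref{eq:align} holds almost surely for all $t$, with a fixed $\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
Almost surely, $\E[\xi_t\mid\mathcal F_t]=0$ and $\E[\exp(\|\xi_t\|^2/\sigma^2)\mid\mathcal F_t]\le2$. The case $\sigma=0$ means $\xi_t=0$.
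\end{assumption}

The constants $L,L_2,\Delta>0$, $\kappa$ and $\sigma$ are known to the method.

\begin{remark}[Bounded metrics]
If $mI\preceq D_t\preceq MI$, then $A_t=\frac{2mM}{m+M}D_t^{-1}\nabla f(x_t)$ satisfies \eqref{eq:align} with $\kappa=\frac{M-m}{M+m}$. Conversely, every error allowed by \eqref{eq:align} is the image of $\nabla f(x_t)$ under a reflection multiplied by a number in $[0,\kappa]$, so it arises from such a $D_t$. Our noise-free bounds therefore also describe methods that see only an arbitrarily preconditioned gradient.
\end{remark}

\subsection{Notation and normalization}

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. Put
\[
\theta=\arcsin\kappa,\qquad p=2-\frac{2\theta}{\pi},\qquad
J=\frac{\Delta\sqrt{L_2}}{\eps^{3/2}},\qquad Q=\frac{L}{\sqrt{L_2\eps}} .
\]
Replacing $f(x)$ by $\sqrt{L_2}\,\eps^{-3/2}f(\sqrt{\eps/L_2}\,x)$ reduces everything to
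\begin{equation}\label{eq:normal}
\eps=L_2=1,\qquad L=Q,\qquad \Delta=J,
\end{equation}
with $\sigma/\eps$ in place of $\sigma$. We use this normalization, with $L\ge1$, everywhere except in the statements of Theorems~\ref{thm:rounds}, \ref{thm:samples} and~\ref{thm:lower}.

\subsection{Geometric and concentration tools}

The gradients that could have produced a noise-free answer $g$ form the set
\[
\mathcal B(g)=\{u:\|g-u\|\le\kappa\|u\|\}.
\]
Completing the square shows that this is the ball with center $g/(1-\kappa^2)$ and radius $\kappa\|g\|/(1-\kappa^2)$. Hence the Hausdorff distance between $\mathcal B(g)$ and $\mathcal B(g+\xi)$ is at most $\|\xi\|/(1-\kappa)$. The triangle inequality gives
\begin{equation}\label{eq:consistent}
\dist(u,\mathcal B(g))\le\nu\quad\Longrightarrow\quad\|g-u\|\le\kappa\|u\|+2\nu .
\end{equation}

Under Assumption~\ref{ass:noise}, the sum of $n$ consecutive noise vectors exceeds $\sqrt2(1+s)\sigma\sqrt n$ in norm with conditional probability at most $e^{-s^2/3}$, for every $s\ge0$~\cite{juditsky}. So for $\ell\ge1$ their mean $\bar\xi$ satisfies
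\begin{equation}\label{eq:conc}
\Prob\bigl(\|\bar\xi\|>4\sigma\sqrt{\ell/n}\ \big|\ \text{earlier history}\bigr)\le e^{-\ell}.
\end{equation}

\section{High-probability descent from consistent models}\label{sec:descent}

Carmon et al.~\cite{carmon17} run a convex method on a nonconvex objective and, when it fails, use function values to extract a direction of negative curvature. We also exploit the failure of a convex method, but we do not identify a direction. The quadratic models that explain the answers form a convex set, so a single random step can decrease all of them in expectation.

A \emph{model} is a function $q(y)=\ip by+\frac12\ip y{Hy}$ with $H$ symmetric and $\|H\|\le L$. For $0<W\le1/16$ write
\[
r=(W^2/2)^{1/3}\le\tfrac18,\qquad W_\lambda=\sqrt\lambda\,W,\qquad H_\lambda=H+\lambda I .
\]
A model is \emph{$W$-flat} if $q(y)\ge-r^3$ whenever $\|y\|\le r$.

\begin{lemma}[Flat models]\label{lem:flat}
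A $W$-flat model satisfies $H\succeq-\frac14I$ and $\|b\|\le\sqrt{L+1/4}\,W$. For $\lambda\ge1/2$ it also satisfies
\[
\|\lambda H_\lambda^{-1}\|\le2,\qquad\|HH_\lambda^{-1}\|\le1,\qquad\|\lambda H_\lambda^{-1}b\|\le W_\lambda .
\]
\end{lemma}

\begin{proof}
Let $t=\|y\|/r>1$. If $\ip by\le0$, then $q(y)\ge t^2q(y/t)\ge-r\|y\|^2$. Otherwise $q(y)\ge q(-y)$, which gives the same bound. Thus $q(y)+\frac18\|y\|^2\ge-W^2/2$ for all $y$. It follows that $H_{1/4}\succeq0$ and $b=H_{1/4}^{1/2}w$ with $\|w\|\le W$. Each eigenvalue $h$ of $H$ satisfies $h\ge-\lambda/2$ and
\[
h+\lambda\ge(h+\tfrac14)+\tfrac\lambda2\ge\sqrt{2\lambda(h+1/4)} .
\]
These facts give all the stated bounds.
\end{proof}

\begin{definition}[Probes]
A \emph{probe} is a deterministic procedure that issues requests $(y_t,\nu_t)\in\mathbb R^d\times(0,\infty)$, beginning with $y_0=0$, and receives an answer $g_t$ to each. We call $\nu_t$ the tolerance. A request is \emph{legal} if $\|y_t\|^2\le\nu_t$, and the probe halts instead of issuing an illegal one.

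A run \emph{succeeds} if some request has $\nu_t\le1$ and $\|g_t\|\le(1-\kappa)/2$. A model $q$ is \emph{consistent} with a run if $\dist(\nabla q(y_t),\mathcal B(g_t))\le\nu_t$ for all its requests. The probe is \emph{$W$-sound} if every run that is consistent with some $W$-flat model succeeds. It has \emph{cost} $(T,V)$ if every run has at most $T$ requests and satisfies $\sum_t\nu_t^{-2}\le V$.
\end{definition}

\begin{lemma}[A common random descent step]\label{lem:minimax}
Suppose that a run of a $W$-sound probe does not succeed and that its set $\mathcal C$ of consistent models is nonempty. Then there is a finitely supported random vector $Y$, with $\|Y\|\le r$, such that $\E q(Y)\le-r^3$ for every $q\in\mathcal C$.
\end{lemma}

\begin{proof}
Each request confines $b+Hy_t$ to a ball, and $\|H\|\le L$. Hence $\mathcal C$ is a compact convex set of pairs $(b,H)$. The set
\[
\mathcal M=\operatorname{conv}\{(y,yy^\top):\|y\|\le r\}
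\]
is also compact and convex. By soundness, no model in $\mathcal C$ is flat. The minimax theorem for bilinear functions gives
\[
\min_{(\bar y,\Sigma)\in\mathcal M}\ \max_{(b,H)\in\mathcal C}\Bigl(\ip b{\bar y}+\tfrac12\tr(H\Sigma)\Bigr)
=\max_{q\in\mathcal C}\ \min_{\|y\|\le r}q(y)\le-r^3 .
\]
A minimizer on the left is a finite convex combination of pairs $(y,yy^\top)$. This combination defines the law of $Y$.
\end{proof}

\begin{theorem}[From probes to stationary points]\label{thm:reduction}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold in the normalization \eqref{eq:normal}, and let a $W$-sound probe of cost $(T,V)$ be given. For $\delta\in(0,1)$ put
\[
N_{\rm e}=\lceil6\Delta/W^2\rceil,\qquad N_{\rm a}=\lceil\log_2(2/\delta)\rceil,\qquad\ell=\log(3N_{\rm a}N_{\rm e}T/\delta).
\]
There is a randomized method that returns $\hat x$ with $\|\nabla f(\hat x)\|\le1$ with probability at least $1-\delta$. It uses at most $N_{\rm a}N_{\rm e}T$ rounds and $N_{\rm a}N_{\rm e}(T+C\sigma^2\ell V)$ calls.
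\end{theorem}

\begin{proof}
The method makes up to $N_{\rm a}$ attempts. Each attempt starts at $x_0$ and has up to $N_{\rm e}$ epochs. An epoch at $x$ runs the probe, answering the request $(y,\nu)$ by the mean $g$ of
\[
1+\bigl\lfloor64\sigma^2\ell/((1-\kappa)^2\nu^2)\bigr\rfloor
\]
calls at $x+y$. If a request meets the success condition, the method returns $x+y$. If the run does not succeed, the method moves to $x+Y$, with $Y$ drawn as in Lemma~\ref{lem:minimax}. It stays at $x$ if $\mathcal C$ is empty. If all attempts end without success, it returns $x_0$. The bounds on rounds and calls are immediate.

Call a batch \emph{accurate} if $\|\bar\xi\|\le(1-\kappa)\nu/2$. By \eqref{eq:conc}, all batches are accurate with probability at least $1-\delta/3$. The mean of the vectors $A_t$ in a batch still satisfies \eqref{eq:align}, so
\[
\nabla f(x+y)\in\mathcal B(g-\bar\xi).
\]
For an accurate batch this has two consequences. First, success implies
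\[
\|\nabla f(x+y)\|\le\frac{\|g-\bar\xi\|}{1-\kappa}\le1 .
\]
Second, the Taylor model $q_x$, with $b=\nabla f(x)$ and $H=\nabla^2f(x)$, satisfies
\[
\dist(\nabla q_x(y),\mathcal B(g))\le\tfrac12\|y\|^2+\tfrac12\nu\le\nu .
\]
Thus $q_x\in\mathcal C$ in an unsuccessful epoch whose batches are all accurate. Conditionally on the history before $Y$ is drawn,
\[
\E f(x+Y)-f(x)\le\E q_x(Y)+\tfrac16r^3\le-\tfrac56r^3 .
\]

Let $\tau$ count the initial epochs of an attempt that are unsuccessful and have only accurate batches. Whether an epoch is counted is decided before its step is drawn. Summing the last inequality therefore gives $\frac56r^3\E\tau\le\Delta$. Since $N_{\rm e}\ge3\Delta/r^3$, Markov's inequality gives $\Prob(\tau=N_{\rm e})\le1/2$, conditionally on the earlier attempts. The method can fail only if some batch is inaccurate or $\tau=N_{\rm e}$ in every attempt. This has probability at most $\delta/3+\delta/2$.
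\end{proof}

\section{High-probability round complexity with fractional momentum}\label{sec:rounds}

Gradient descent integrates the gradient once, and undamped momentum integrates it twice. Our first probe integrates it slightly fewer than $p$ times. Its ingredients are fractional convolution weights~\cite{lubich}, the complex-analytic design of semi-iterative methods~\cite{eiermann}, and a small-gain estimate of the kind used in the control-theoretic analysis of gradient methods~\cite{lessard,gannot}. Set
\[
\eta=\frac{1-\kappa}{2\log(eL)},\qquad\hat\kappa=\kappa+\eta,\qquad\hat p=2-\frac2\pi\arcsin\hat\kappa\in(1,2).
\]
Since $1/\hat p-1/p\le C\eta$, we have $L^{1/\hat p}\le CL^{1/p}$. For $1\le\lambda\le L$ define
\[
n=\Bigl(\frac{4L}\lambda\Bigr)^{1/\hat p}\ge2,\qquad\beta=\Bigl(1-\frac1n\Bigr)^2,\qquad
K(\zeta)=\frac{\beta\zeta}{8L}\Bigl(1+\frac1{1-\beta\zeta}\Bigr)^{\hat p}=\sum_{j\ge1}K_j\zeta^j .
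\]
Complex powers are principal values. Note that $\beta\ge1/4$ and $1/n\le1-\beta\le2/n$.

\begin{lemma}[Filter bounds]\label{lem:filter}
For $|\zeta|\le\beta^{-1/2}$ and $-1/4\le h\le L$ we have $|1+hK(\zeta)|\ge\hat\kappa|hK(\zeta)|$, so in particular $1+hK(\zeta)\ne0$. Moreover,
\[
\frac\lambda2\le\frac1{K(1)}\le32\lambda,\qquad\sum_{j\ge1}K_j^2\beta^{-j}\le\frac C{\lambda^2n}.
\]
\end{lemma}

\begin{proof}
Put $z=\beta\zeta$, so that $|z|\le1-1/n$. Then $|K|\le(2n)^{\hat p}/(8L)\le2/\lambda$. The first claim is clear whenever $|hK|\le1/2$. This covers $h\le0$. It also covers $|1-z|\ge1$, where $|K|\le1/(2L)$.

Now let $h>0$ and $|1-z|<1$. By symmetry assume $\operatorname{Im}z\ge0$. Both $z$ and $1+(1-z)^{-1}$ have argument in $[0,\pi/2)$. Their product is $(1-z)^{-1}-(1-z)$, which has positive real part. So the two arguments sum to less than $\pi/2$, and
\[
0\le\arg(hK)\le\hat p\pi/2=\pi-\arcsin\hat\kappa .
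\]
The distance from $hK$ to the negative real axis is therefore at least $\hat\kappa|hK|$.

Next, $K(1)\ge(n/2)^{\hat p}/(32L)\ge1/(32\lambda)$. Finally, on $|z|=\sqrt\beta$,
\[
|K|\le\frac{9}{8L|1-z|^{\hat p}}\le\frac{5}{\lambda n|1-z|}.
\]
The mean of $|1-z|^{-2}$ on this circle is $(1-\beta)^{-1}\le n$. Parseval's identity gives the last claim.
\end{proof}

A \emph{stage} with parameter $\lambda$ and starting point $y_0$ issues the requests $(y_t,W)$, where
\begin{equation}\label{eq:stage}
y_t=y_0-\sum_{s<t}K_{t-s}\Bigl(g_s+\frac{y_0}{K(1)}\Bigr),\qquad0\le t\le T_\lambda=\lceil C_0n\log(2/\eta)\rceil .
\end{equation}
Among its last $\lceil n\rceil$ points, it outputs the point $y^+$ whose answer has the smallest norm. We measure progress by
\[
\Gamma_\lambda(y)=\|\nabla q(y)\|+\lambda\|y\| .
\]

\begin{lemma}[One stage]\label{lem:stage}
There are $C_0,C_1\ge1$, depending only on $\kappa$, with the following property. Let $q$ be $W$-flat and put $\Gamma=\Gamma_\lambda(y_0)$. If $q$ is consistent with the answers before time $t$, then
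\begin{equation}\label{eq:displacement}
\lambda\|y_t\|\le C\eta^{-1}(W_\lambda+\beta^{t/2}\Gamma).
\end{equation}
If $q$ is consistent with the whole stage, then $\Gamma_\lambda(y^+)\le\Gamma/4+C_1W_\lambda/\eta$.
\end{lemma}

\begin{proof}
Write $u_t=\nabla q(y_t)$, $e_t=g_t-u_t$ and $a=y_0/K(1)$. Let $S(\zeta)=(I+K(\zeta)H)^{-1}$. By Lemmas~\ref{lem:flat} and~\ref{lem:filter}, $S$ is analytic on the disc $|\zeta|\le\beta^{-1/2}$ and $\|I-S\|\le1/\hat\kappa$ there. For the formal generating series, \eqref{eq:stage} gives
\begin{equation}\label{eq:loop}
\hat u=\frac{\phi(\zeta)}{1-\zeta}-(I-S)\hat e,\qquad\phi=Su_0-(I-S)a .
\end{equation}
We have $\|\phi\|\le C\Gamma$ on the disc. Also $\phi(1)=S(1)(u_0-Hy_0)=S(1)b$. Lemma~\ref{lem:flat}, applied with the parameter $1/K(1)$, gives $\|\phi(1)\|\le6W_\lambda$.

The function $(\phi(\zeta)-\phi(1))/(1-\zeta)$ is analytic on the disc. The mean of $|1-\zeta|^{-2}$ on the boundary is $\beta/(1-\beta)\le n$. Hence the Taylor coefficients $v_s$ of this function satisfy $\sum_s\beta^{-s}\|v_s\|^2\le Cn\Gamma^2$.

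For a sequence $u$ define
\[
[u]_t=\Bigl(\frac1n\sum_{s\le t}\beta^{t-s}\|u_s\|^2\Bigr)^{1/2}.
\]
A constant sequence of norm one has $[\,\cdot\,]_t\le1$. By causality and Parseval's identity, convolution with $I-S$ increases $[\,\cdot\,]_t$ by a factor of at most $1/\hat\kappa$. If the answers up to time $t$ are consistent with $q$, then \eqref{eq:consistent} and \eqref{eq:loop} give
\[
[u]_t\le6W_\lambda+C\beta^{t/2}\Gamma+\hat\kappa^{-1}\bigl(\kappa[u]_t+2W\bigr).
\]
Since $1-\kappa/\hat\kappa\ge\eta$ and $\|g_s\|\le2\|u_s\|+2W$, it follows that
\begin{equation}\label{eq:gbound}
[g]_t\le C\eta^{-1}(W_\lambda+\beta^{t/2}\Gamma).
\end{equation}

We can rewrite \eqref{eq:stage} as $y_t=\sum_{j>t}K_ja-\sum_{s<t}K_{t-s}g_s$. For $t\ge1$, Cauchy--Schwarz and Lemma~\ref{lem:filter} yield
\[
\lambda\|y_t\|\le C\beta^{t/2}\|a\|+C[g]_{t-1}.
\]
This proves \eqref{eq:displacement}, which is trivial for $t=0$.

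The last $\lceil n\rceil$ indices $s$ have weight $\beta^{T_\lambda-s}\ge\beta^n\ge1/16$. So the answer at $y^+$ has norm at most $4[g]_{T_\lambda}$. Together with \eqref{eq:consistent}, \eqref{eq:displacement} and \eqref{eq:gbound}, this gives
\[
\Gamma_\lambda(y^+)\le C\eta^{-1}\bigl(W_\lambda+e^{-T_\lambda/n}\Gamma\bigr),
\]
with $C$ independent of $C_0$. Choosing $C_0$ large finishes the proof.
\end{proof}

\begin{theorem}[Round complexity]\label{thm:rounds}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold, and let $Q\ge1$ and $\delta\in(0,1)$. Put $\ell_\delta=\log(e(1+J)Q/\delta)$. There is a randomized method that returns $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$ with probability at least $1-\delta$, in at most
\[
R=C(1+J)\,Q^{1/p}\log^9(eQ)\log(2/\delta)
\]
rounds. It makes at most $CR\bigl(1+\sigma^2\eps^{-2}\ell_\delta\log^8(eQ)\bigr)$ calls.
\end{theorem}

\begin{proof}
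Take $W=c\eta^4$ with $c$ small. The probe runs stages with $\lambda=2^j$ for $j=\lfloor\log_2L\rfloor,\dots,0$. The first stage starts at $0$, and each later stage starts at the preceding output.

Suppose that a $W$-flat model is consistent with the run. We show by induction that each stage starts with $\Gamma\le4C_1W_\lambda/\eta$ and is completed. For the first stage, $\Gamma=\|b\|\le2W_\lambda$. Given the bound on $\Gamma$, inequality \eqref{eq:displacement} shows successively that $\|y_t\|\le CW/\eta^2$. For small $c$ this gives $\|y_t\|^2\le W$, so every request is legal. The output satisfies
\[
\Gamma_{\lambda/2}(y^+)\le\Gamma_\lambda(y^+)\le2C_1W_\lambda/\eta\le4C_1W_{\lambda/2}/\eta ,
\]
which completes the induction.

The answer at the output of the last stage has norm at most $CW/\eta\le(1-\kappa)/2$. Hence the probe is $W$-sound. Summing the stage lengths gives $T\le CL^{1/p}\log(2/\eta)$, and $V=T/W^2$. Apply Theorem~\ref{thm:reduction} with $W^{-2}\le C\log^8(eL)$.
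\end{proof}

\begin{remark}[The exponent]
In the original variables,
\[
JQ^{1/p}=\Delta\,L^{1/p}L_2^{(1-1/p)/2}\,\eps^{-\frac32-\frac\pi{4(\pi-\theta)}} .
\]
When $\sigma=0$, each round is a single call. When $\sigma>0$, the number of calls is $\widetilde O(\eps^{-7/2-1/(2p)})$, which is polynomially smaller than $\eps^{-4}$ for every $\kappa<1$.
\end{remark}

\section{High-probability sample complexity}\label{sec:samples}

The preceding probe needs a large batch in every round. The next one measures large curvature at distant points, where the signal is strong and a small batch suffices. These measurements form a recursive inner--outer preconditioner (compare~\cite{golub}). The main point is that its error does not accumulate across levels.

In this section $\kappa<1/2$, and
\[
\kappa_1=\frac\kappa2+\frac14,\qquad c_1=\frac{\kappa_1-\kappa}{60},\qquad W=c_1^2,\qquad\gamma=\frac14-\kappa_1^2,\qquad B=\Bigl\lceil\frac{240}{\gamma^2}\Bigr\rceil .
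\]
The procedures below use only the answers. To analyze them, we fix a $W$-flat model $q$ consistent with all answers received. For $\lambda\ge1$, call $y$ a \emph{$\lambda$-anchor} if $\|b+H_\lambda y\|\le10W_\lambda$. With $\rho=b+H_\lambda y$ we have
\[
y=H_\lambda^{-1}(\rho-b),\qquad\nabla q(y)=HH_\lambda^{-1}\rho+\lambda H_\lambda^{-1}b .
\]
By Lemma~\ref{lem:flat}, an anchor therefore satisfies
\begin{equation}\label{eq:anchor}
\|\nabla q(y)\|\le11W_\lambda,\qquad\lambda\|y\|\le21W_\lambda .
\end{equation}

Given $y$, a level $\Lambda\ge\lambda$ and a vector $v\ne0$, put $s=c_1\Lambda$ and issue the request $(y+sv/\|v\|,\,4s^2)$. From its answer $g$ form the approximate product
\[
\mathsf P_\Lambda(v)=\|v\|g/s+\Lambda v .
\]
Set $\mathsf P_\Lambda(0)=0$.

\begin{lemma}[Approximate products]\label{lem:product}
If $y$ is a $\lambda$-anchor, the request is legal and $\|\mathsf P_\Lambda(v)-H_\Lambda v\|\le\kappa_1\|H_\Lambda v\|$.
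\end{lemma}

\begin{proof}
Legality follows from $\|y\|\le21c_1^2\le s$. The model gradient at the requested point is $\nabla q(y)+sHv/\|v\|$. By \eqref{eq:consistent} and \eqref{eq:anchor}, the error is at most
\[
\kappa\|Hv\|+(22W_\lambda/s+8s)\|v\|\le\kappa\|Hv\|+30c_1\Lambda\|v\| .
\]
Lemma~\ref{lem:flat} bounds this by $(\kappa+60c_1)\|H_\Lambda v\|$.
\end{proof}

We now define a solver $\mathsf S_\Lambda$ recursively, with all products taken at the same $y$. If $\Lambda\ge2L$, let $\mathsf S_\Lambda(v)=2v/\Lambda$. Otherwise put $\omega=\gamma/30$ and $a_0=0$, and let
\[
w_i=\mathsf P_\Lambda(a_i)-v,\qquad a_{i+1}=a_i-\omega\,\mathsf S_{B\Lambda}(w_i)\quad(0\le i<B^2),\qquad
\mathsf S_\Lambda(v)=\frac1{B^2}\sum_{i<B^2}a_i .
\]
We will use the following fact twice. If $\|z-2w\|\le\sqrt2\|w\|$, then for every $\rho$,
\begin{equation}\label{eq:angle}
2\ip\rho z\ge4\ip\rho w-2\sqrt2\|\rho\|\|w\|\ge\|\rho\|^2-2\|w-\rho\|^2 .
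\end{equation}

\begin{lemma}[No accumulation across levels]\label{lem:solver}
If $y$ is a $\lambda$-anchor and $\Lambda\ge\lambda$, then
\[
\|H_\Lambda\mathsf S_\Lambda(v)-2v\|\le\sqrt2\|v\| .
\]
\end{lemma}

\begin{proof}
For $\Lambda\ge2L$ the left side equals $2\|Hv\|/\Lambda\le\|v\|$. Otherwise assume the claim at level $B\Lambda$, and set
\[
\rho_i=H_\Lambda a_i-v,\qquad z_i=H_{B\Lambda}\mathsf S_{B\Lambda}(w_i),\qquad G=H_\Lambda H_{B\Lambda}^{-1}.
\]
The matrix $G$ is symmetric with spectrum in $[1/(2B),1]$, and $\rho_{i+1}=\rho_i-\omega Gz_i$. Define
\[
\varphi(\rho)=\|\rho\|^2-\tfrac12\|\rho+v\|^2=\tfrac12\|\rho-v\|^2-\|v\|^2,\qquad
Z_i=\|\rho_i\|^2+\|\rho_i+v\|^2\ge\tfrac12\|v\|^2 .
\]
Lemma~\ref{lem:product} gives $\|w_i-\rho_i\|\le\kappa_1\|\rho_i+v\|$. By the induction hypothesis and \eqref{eq:angle},
\[
2\ip{\rho_i}{z_i}\ge\|\rho_i\|^2-(\tfrac12-2\gamma)\|\rho_i+v\|^2\ge(1-2\gamma)\varphi(\rho_i)+\gamma Z_i .
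\]
Also $\|z_i\|^2\le(2+\sqrt2)^2\|w_i\|^2\le15Z_i$. Therefore $\mathcal E_i=\ip{\rho_i}{G^{-1}\rho_i}$ satisfies
\[
\mathcal E_{i+1}\le\mathcal E_i-2\omega\ip{\rho_i}{z_i}+\omega^2\|z_i\|^2
\le\mathcal E_i-\omega(1-2\gamma)\varphi(\rho_i)-\frac{\gamma^2}{120}\|v\|^2 .
\]
Since $\mathcal E_0\le2B\|v\|^2\le B^2\gamma^2\|v\|^2/120$, summation gives $\sum_{i<B^2}\varphi(\rho_i)\le0$. The function $\varphi$ is convex, so it is nonpositive at the mean residual $H_\Lambda\mathsf S_\Lambda(v)-v$. This is the claim.
\end{proof}

\begin{theorem}[Sample complexity]\label{thm:samples}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold with $\kappa<1/2$, and let $Q\ge1$ and $\delta\in(0,1)$. There is a randomized method that returns $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$ with probability at least $1-\delta$, using at most
\[
C(1+J)\Bigl(Q^2+\frac{\sigma^2}{\eps^2}\,\ell_\delta\Bigr)\log\frac2\delta
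\]
calls in $C(1+J)Q^2\log(2/\delta)$ rounds. Here $\ell_\delta$ is as in Theorem~\ref{thm:rounds}.
\end{theorem}

\begin{proof}
The probe starts with $y=0$ and $\lambda=L$. In each outer step it issues the request $(y,W_\lambda/4)$ and receives $g$. It stops if $\lambda=1$. Otherwise it puts $w=g+\lambda y$ and continues with
\[
y'=y-\tfrac1{200}\mathsf S_\lambda(w),\qquad\lambda'=\max\{1,(1-10^{-5})\lambda\},
\]
where the solver takes its products at $y$.

We show that $y$ is always a $\lambda$-anchor. This holds initially by Lemma~\ref{lem:flat}. At an anchor the outer request is legal, since $\|y\|^2\le441W^2\le W/4$. Put $\rho=b+H_\lambda y$ and $z=H_\lambda\mathsf S_\lambda(w)$. From \eqref{eq:consistent}, \eqref{eq:anchor} and Lemma~\ref{lem:solver} we get
\[
\|w-\rho\|\le6W_\lambda,\qquad\|w\|\le16W_\lambda,\qquad\|z\|^2\le3000W_\lambda^2 .
\]
By \eqref{eq:angle},
\[
\|b+H_\lambda y'\|^2=\Bigl\|\rho-\frac z{200}\Bigr\|^2
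\le\Bigl(\frac{199}{200}\cdot100+\frac{72}{200}+\frac{3000}{200^2}\Bigr)W_\lambda^2\le(9.997\,W_\lambda)^2 .
\]
In particular, \eqref{eq:anchor} holds for $y'$. Hence
\[
\|b+H_{\lambda'}y'\|\le(9.997+21\cdot10^{-5})W_\lambda\le10W_{\lambda'},
\]
as required. At $\lambda=1$ the answer has norm at most $17W\le(1-\kappa)/2$. So the probe is $W$-sound.

A call of $\mathsf S_\lambda$ issues at most $B^{2j+2}$ requests at each level $B^j\lambda<2L$, with tolerance $4c_1^2B^{2j}\lambda^2$. It therefore issues at most $C(L/\lambda)^2$ requests and contributes at most $C\lambda^{-4}$ to $\sum\nu^{-2}$. The outer request contributes $C/\lambda$. The values of $\lambda$ decrease geometrically, so $T\le CL^2$ and $V\le C$. Theorem~\ref{thm:reduction} finishes the proof.
\end{proof}

\begin{remark}
The leading term is $\Delta\sqrt{L_2}\,\sigma^2\eps^{-7/2}$, while $JQ^2$ is of order $\eps^{-5/2}$. After $N$ calls the squared gradient norm is thus $\widetilde O(N^{-4/7})$ with high probability. The rate in~\cite{zhu}, which does not assume a Lipschitz Hessian, is $O(N^{-1/2})$.
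\end{remark}

\section{Lower bounds for randomized methods}\label{sec:lower}

We first build a quadratic block whose minimizer an aligned oracle reveals slowly. The use of potential theory for relative errors on convex quadratics appears in~\cite{vasin26}, and we prove the precise form that we need. We then link many blocks by monotone gates as in Carmon et al.~\cite{carmon20}. Delaying each link of a chain by a quadratic block follows Zhou's approach for exact gradients~\cite{zhou}. Noise was used to slow down a chain in~\cite{arjevani}. Here the bias lets us do this with Gaussian noise.

\begin{lemma}[A slow block]\label{lem:block}
For each integer $n\ge0$ there are a finite-dimensional Euclidean space $E$, subspaces $\{0\}=E_0\subset\dots\subset E_n\subset E_{n+1}=E$, linear maps $H,U$ on $E$, and a vector $v$, such that $H$ is symmetric and
\begin{gather*}
I\preceq H\preceq C(n+1)^pI,\qquad\|U-I\|<\kappa,\qquad UHE_i\subset E_{i+1}\quad(0\le i\le n),\\
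UHv\in E_1,\qquad\|Hv\|\le C,\qquad\dist(v,E_n)=2 .
\end{gather*}
For $n=0$ one can take $E=\mathbb R$, $H=U=1$ and $v=2$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $\zeta_0=1-1/(2n)$. On the closed unit disc define
\[
z(\zeta)=1-\frac{\zeta_0}\zeta\Bigl(\frac{1-\zeta}{1-\zeta_0}\Bigr)^p .
\]
This function has a simple pole at $0$ and vanishes at $\zeta_0$. For $\zeta=e^{it}$ with $0<t<2\pi$, the argument of $z-1$ is $\theta(\pi-t)/\pi$. So on the unit circle
\[
\operatorname{Re}z\ge1,\qquad|\arg z|<\theta,\qquad|z|\le1+(2n|1-\zeta|)^p .
\]

Let $\mu$ be the Poisson probability measure at $\zeta_0$. Its density is at most $Cn/(1+n^2t^2)$ for $|t|\le\pi$, whence $\int\log|z|\,d\mu\le C$. For a polynomial $P$ of degree less than $n$, the function $\zeta^n(1-zP(z))$ is analytic in the disc and continuous up to the boundary. At $\zeta_0$ it equals $\zeta_0^n\ge1/2$. Subharmonicity and Jensen's inequality give
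\[
-\log2\le\int\log|1-zP(z)|\,d\mu\le C+\log\|1/z-P(z)\|_{L^2(\mu)} .
\]
Thus $1/z$ is at distance at least $c$ from these polynomials. The Gram matrix of $1/z,1,z,\dots,z^{n-1}$ is positive definite, and its entries are integrals of continuous functions. We may therefore replace $\mu$ by a finitely supported, conjugation-invariant probability measure on the circle, keeping the distance at least $c/2$.

Let $E$ be the real space of functions $y$ on its support with $y(\bar\zeta)=\overline{y(\zeta)}$, equipped with the $L^2$ inner product. For $i\le n$, let $E_i$ consist of the real polynomials in $z$ of degree less than $i$. Let $H$ be multiplication by $h=|z|^2/\operatorname{Re}z$, and let $U$ be multiplication by $z/h$. Then
\[
1\le h\le|z|/\cos\theta,\qquad|z/h-1|=|\sin\arg z|<\kappa,
\]
and $UH$ is multiplication by $z$. Finally let $v$ be the positive multiple of $1/z$ at distance $2$ from $E_n$. The multiplier is at most $C$, so $\|Hv\|\le C$, and $UHv$ is constant.
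\end{proof}

\begin{lemma}[A nonconvex chain]\label{lem:chain}
For integers $n\ge0$ and $M\ge1$, put $D=M(n+1)$ and let $U$ act on each factor of $E^M$. There are a smooth function $F$ on $E^M$ and subspaces $\{0\}=V_0\subset\dots\subset V_D=E^M$ with the following properties.
\begin{enumerate}
\item[(a)] $\nabla F$ is $C(n+1)^p$-Lipschitz, $\nabla^2F$ is $C$-Lipschitz, and $F(0)-\inf F\le CM$.
\item[(b)] If $k<D$ and $y\in V_k$, then $U\nabla F(y)\in V_{k+1}$ and $\|\nabla F(y)\|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=Hv$, so that $\|v\|\le\|a\|\le C_2$ for a constant $C_2$. Choose a unit vector $e\perp E_n$ with $\ip ev=2$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi\ge0$ be smooth, with $\chi'$ compactly supported, $0\le\chi'\le1$, and $\chi'=1$ on $[-C_3,C_3]$, where $C_3=2C_2^2+C_2$. Define
\[
F(y)=\sum_{j=1}^M\Bigl(\tfrac12\ip{y_j}{Hy_j}-\Psi(s_{j-1})\chi(t_j)\Bigr),\qquad s_0=1,\quad s_j=\ip e{y_j},\quad t_j=\ip a{y_j}.
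\]
The linear map $y\mapsto(s_j,t_j)_{j\ge1}$ has norm at most $1+C_2$, and each $s_j$ or $t_j$ occurs in at most one product. So the sum of the products has second and third derivatives of norm at most $C$, independently of $M$ and $n$. Also $F(0)\le0$ and $F\ge-M\sup\chi$. This proves (a).

The $j$th block of the gradient is
\[
\nabla_jF=Hy_j-\Psi(s_{j-1})\chi'(t_j)a-\tau_je,
\]
where $\tau_j=\Psi'(s_j)\chi(t_{j+1})\ge0$ for $j<M$ and $\tau_M=0$. For $k=(j-1)(n+1)+i$ with $0\le i\le n$, let
\[
V_k=E^{j-1}\times E_i\times\{0\}^{M-j}.
\]
If $y\in V_k$, then $s_j=\dots=s_M=0$. Since $\Psi(0)=\Psi'(0)=0$, the gradient blocks after the $j$th vanish and $\tau_j=0$. Lemma~\ref{lem:block} now gives $U\nabla F(y)\in V_{k+1}$.

For the same $y$, let $l\ge1$ be the first index with $s_l<1$. Suppose that $u=\nabla_lF$ has norm less than $1$. As $\Psi(s_{l-1})=1$,
\[
y_l=\chi'(t_l)v+\tau_lH^{-1}e+H^{-1}u .
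\]
Taking the inner product with $e$ gives
\begin{equation}\label{eq:gate}
2\chi'(t_l)+\tau_l\ip e{H^{-1}e}<2 .
\end{equation}
By Cauchy--Schwarz, $4=\ip ev^2\le C_2^2\ip e{H^{-1}e}$. Hence $\tau_l\le C_2^2/2$. Taking the inner product with $a$ gives
\[
|t_l|=|\chi'(t_l)\ip av+2\tau_l+\ip vu|\le C_3 .
\]
Thus $\chi'(t_l)=1$, which contradicts \eqref{eq:gate}.
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $0<\kappa<1$. There are $c,C>0$, depending only on $\kappa$, with the following property. Suppose $J,Q\ge C$, fix $N$, and let $d$ be sufficiently large. Consider a randomized method on $\mathbb R^d$ that makes at most $N$ calls. Assume that
\[
\text{it uses at most }cJQ^{1/p}\text{ rounds},\qquad\text{or}\qquad N\le cJ\Bigl(Q^{1/p}+\frac{\sigma^2}{\eps^2}\Bigr).
\]
Then there are an objective and an oracle satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise} for which its output has $\|\nabla f(\hat x)\|>\eps$ with probability at least $9/10$. The bound on rounds holds with a noise-free oracle.
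\end{theorem}

\begin{proof}
\emph{The instance.} Take $x_0=0$. Embed $E^M$ in $\mathbb R^d$ by a uniformly random linear isometry $O$, and identify it with its image. Let $P$ and $P_k$ be the orthogonal projections onto $E^M$ and $V_k$. Put
\[
f(x)=F(Px)+\tfrac12\|x-Px\|^2,\qquad A^k(x)=U\nabla F(P_kx)+x-P_kx .
\]
By Lemma~\ref{lem:chain}(b), the map $A^k$ depends on $O$ only through its restriction to $V_{k+1}$.

Let $L'\ge1$ be the bound for the Lipschitz constant of $\nabla F$, and let $\gamma=(\kappa-\|U-I\|)/(3L')$. Call $x$ \emph{ordinary in phase $k$} if
\[
\|(P-P_k)x\|\le\gamma\|x-Px\| .
\]
The gradient $\nabla f(x)$ is the orthogonal sum of $\nabla F(Px)$ and $x-Px$. So for an ordinary point and $k<D$,
\begin{gather*}
\|A^k(x)-\nabla f(x)\|\le(\|U-I\|+3L'\gamma)\|\nabla f(x)\|=\kappa\|\nabla f(x)\|,\\
1\le\|\nabla F(P_kx)\|\le(1+L'\gamma)\|\nabla f(x)\|\le\tfrac43\|\nabla f(x)\| .
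\end{gather*}
In phase $k$, the oracle uses the mean $A^k(x)$ at ordinary points and the mean $\nabla f(x)$ elsewhere. It always satisfies Assumption~\ref{ass:align}.

Treat the output as one more query. It suffices to show that, with probability tending to one as $d\to\infty$, all queries are ordinary. For this we may analyze the ideal oracle that always uses $A^k$, because the two interactions agree up to the first query that is not ordinary.

Given $O|_{V_k}$, the range of $P-P_k$ is a uniformly random subspace of $V_k^\perp$ whose dimension does not depend on $d$. By concentration on the sphere, a point $x$ that is conditionally independent of this subspace satisfies, for large $d$,
\begin{equation}\label{eq:sphere}
\Prob(x\text{ is not ordinary in phase }k)\le e^{-\gamma^2d/8}.
\end{equation}

\emph{Rounds.} Use no noise, and let phase $k$ be round $k$, counted from $0$. With the ideal oracle, the queries of round $k$ depend on $O$ only through $O|_{V_k}$. If there are fewer than $D=M(n+1)$ rounds, \eqref{eq:sphere} and a union bound over $N+1$ points show that all of them are ordinary with probability tending to one.

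\emph{Samples.} Take $n=0$, so that $\gamma$ depends only on $\kappa$. Add independent noise with law $\mathcal N(0,\sigma^2I/(4d))$. It satisfies Assumption~\ref{ass:noise}, because $(1-1/(2d))^{-d/2}\le2$. Let each phase consist of $n_0=\lfloor\gamma^2\sigma^2/256\rfloor$ calls, and assume $n_0\ge1$.

The mean $A^k(x)$ is the sum of a term determined by $x$ and $O|_{V_k}$, and a term of norm at most $2$ along the next coordinate direction. Let $\Prob_0$ be the law of the ideal interaction through phase $k$ when this second term is deleted during phase $k$. Under $\Prob_0$, inequality \eqref{eq:sphere} applies to each query of that phase. A Gaussian mean shift of norm at most $2$ has a likelihood ratio with conditional second moment at most $e^{16d/\sigma^2}$. By Cauchy--Schwarz, the probability under the ideal oracle that some query of phase $k$ is not ordinary is at most
\[
\bigl(n_0\,e^{-\gamma^2d/8}\,e^{16n_0d/\sigma^2}\bigr)^{1/2}\le\sqrt{n_0}\,e^{-\gamma^2d/32}.
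\]
A union bound over the $M$ phases covers every method with fewer than $Mn_0$ calls.

\emph{Scaling.} In both cases, averaging gives a fixed $O$ for which $\|\nabla f(\hat x)\|\ge3/4$ with probability at least $9/10$. Replace $f(x)$ by $2sf(x/s)$ and double the answers, where $s$ is a constant large enough to make the Hessian $1$-Lipschitz. The gradient at the output now has norm greater than $1$, and the other parameters change by constant factors. In the normalization \eqref{eq:normal} we can therefore take $M\ge cJ$, together with $n\ge cQ^{1/p}$ in the first case and $n_0\ge c\sigma^2$ in the second. If $\sigma$ is too small to allow $n_0\ge1$, then $\sigma^2\le C$ and the first case suffices. Since every round contains a call, the two cases give the theorem.
\end{proof}

\begin{remark}[Negative curvature can be hidden]\label{rem:saddle}
Let $f(x)=\frac12\|x\|^2+2\cos\ip ox$, where $o$ is a random unit vector. The answer $x$ satisfies \eqref{eq:align} whenever $|\ip ox|\le\frac\kappa2\|x-\ip ox\,o\|$. As in \eqref{eq:sphere}, finding a point outside this set takes $e^{cd}$ calls for large $d$. Inside it, $\|\nabla f(x)\|\le1$ forces $|\ip ox|\le1/2$, and then $\nabla^2f(x)$ has an eigenvalue below $-1/2$. So for a fixed $\kappa>0$, second-order stationarity has exponential complexity, although first-order stationarity can still be accelerated.
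\end{remark}

\section{Conclusion}\label{sec:conclusion}

For nonconvex objectives with Lipschitz gradient and Hessian, the alignment constant determines the exponent of the dimension-free sequential complexity. For every fixed $0<\kappa<1$, this exponent is $\frac32+\frac\pi{4(\pi-\arcsin\kappa)}$. For $0<\kappa<1/2$ and a fixed positive sub-Gaussian noise level, the optimal sample exponent is $7/2$ regardless of $\kappa$.

Several questions remain. For $1/2\le\kappa<1$, our bounds place the sample exponent between $7/2$ and $7/2+1/(2p)$. We do not know whether one method can be optimal in both rounds and samples, or whether the logarithms and the randomization can be removed. Our methods also need the problem constants and solve a convex saddle-point problem in each epoch. An explicit substitute for that step would be needed to make them practical.

\begin{thebibliography}{99}\small

\bibitem{ajalloeian} Ajalloeian, A., Stich, S.U.: On the convergence of SGD with biased gradients. arXiv:2008.00051 (2020)

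\bibitem{arjevani} Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023)

\bibitem{carmon17} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. In: ICML (2017)

\bibitem{carmon20} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)

\bibitem{cutkosky} Cutkosky, A., Mehta, H.: Momentum improves normalized SGD. In: ICML (2020)

\bibitem{eiermann} Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47 (1985)

\bibitem{fang} Fang, C., Lin, Z., Zhang, T.: Sharp analysis for nonconvex SGD escaping from saddle points. In: COLT (2019)

\bibitem{gannot} Gannot, O.: A frequency-domain analysis of inexact gradient methods. Math. Program. 194, 975--1016 (2022)

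\bibitem{golub} Golub, G.H., Ye, Q.: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. 21 (1999)

\bibitem{juditsky} Juditsky, A., Nemirovski, A.: Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813 (2008)

\bibitem{kornilov} Kornilov, N., Gorbunov, E., Alkousa, M., Stonyakin, F., Dvurechensky, P., Gasnikov, A.: Intermediate gradient methods with relative inexactness. arXiv:2310.00506 (2023)

\bibitem{lessard} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57--95 (2016)

\bibitem{li} Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. J. Mach. Learn. Res. 24 (2023)

\bibitem{lubich} Lubich, C.: Discretized fractional calculus. SIAM J. Math. Anal. 17 (1986)

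\bibitem{polyak} Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)

\bibitem{shyam} Shyam, A., Bullins, B.: On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553 (2026)

\bibitem{vasin26} Vasin, A., Gasnikov, A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026)

\bibitem{vasin25} Vasin, A., Krivchenko, V., Kovalev, D., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)

\bibitem{zhou} Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)

\bibitem{zhu} Zhu, X., Huang, Z.: High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736 (2026)

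\end{thebibliography}

\end{document}
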